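# Projection and worst-case strength of multi-cut constraints for multi-depot routing problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a multi-depot routing problem every vehicle must return to the depot it left. Bektaş, Gouveia and Santos model this with multi-cut constraints (MCCs), prove that a compact three-index formulation implies them, and ask whether they describe its projection. This paper answers the question and measures the difference, for one uncapacitated vehicle at each of $p$ depots. Given the assignment constraints, the MCCs describe the projection if $p\le 2$, and fail to do so whenever $p\ge 3$ and there are more than $p$ clients. With three depots the projection can already require exponentially large coefficients. When $p$ is part of the input, separating the MCCs is NP-hard.

The MCCs and the three-index formulation are levels $2$ and $p$ of a hierarchy of relaxations. Suppose that every depot must be used and that costs are metric, possibly asymmetric. Without subtour elimination constraints, the worst-case ratio between the bounds at levels $p$ and $r$ is then exactly $p/r$. With them, the integrality gap at level $r$ lies between $p/r$ and $p/r+15$, where the upper bound uses a theorem of Christalla and Traub. The gap is thus $p/2+O(1)$ for the MCCs and at most $16$ for the three-index formulation.

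**Keywords:** multi-depot routing; path elimination; projection; integrality gap; separation; multicommodity flow.

## 1 Introduction

In a multi-depot routing problem (MDRP), vehicles stationed at several depots must visit a set of clients at minimum travel cost. Formulations with one variable per arc start from assignment constraints, whose integer solutions are collections of disjoint circuits. Circuits that miss all depots are then removed by subtour elimination constraints (SECs), and circuits that meet several depots by path elimination constraints. One can instead index every arc variable by a depot as well, which gives a three-index formulation. A basic question is how much is lost by staying with two indices.

Path elimination constraints for undirected models were developed by Laporte et al. (1986) and Benavent & Martínez-Sykora (2013), among others. For directed models, Bektaş et al. (2017) introduced the multi-cut constraints, called $k$-MCCs when they involve $k$ depots. Santos (2019) and Bektaş et al. (2020) propose and compare further formulations, and uit het Broek et al. (2021) derive other inequalities for asymmetric problems.

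The work closest to ours is that of Bektaş et al. (2017). Their Proposition 2 shows that the 1-MCCs describe the projection of a three-index system in which the depots do not compete for arc capacity. Their Proposition 3 shows that the stronger system, in which they do compete, implies all $k$-MCCs. They leave the converse open, and they conjecture that writing the linking constraints as equalities does not improve the bound. Their separation procedure enumerates subsets of depots. We are not aware of an earlier characterization of when the converse holds, or of a worst-case comparison of the two relaxations.

Two other lines of work are relevant. The first concerns directed multicommodity flows, for which cut conditions do not guarantee feasibility (see Poremba & Shepherd 2025, Debgupta et al. 2026) while the length inequalities of Iri (1971) and Onaga & Kakusho (1971) do. The second is due to Christalla & Traub (2026), who prove a constant integrality gap for the asymmetric multi-depot problem in which depots may stay unused. Their relaxation needs no path elimination constraints. We show that the situation changes when all depots must be used.

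The contributions of this paper, all for one uncapacitated vehicle per depot, are the following.

- (i) We determine exactly the numbers of depots and clients for which the MCCs and the assignment constraints describe the projection (Propositions 1 and 2).
- (ii) We show that separating the MCCs is NP-hard when $p$ is part of the input, and that for $p\ge3$ the projection can require exponentially large coefficients (Propositions 3 and 4).
- (iii) For metric costs, with all depots used and without SECs, we prove that the three-index bound is at most $p/2$ times the MCC bound, and that this is attained for every $p\ge2$. This is the case $r=2$ of an exact ratio $p/r$ (Propositions 5 and 6).
- (iv) In the same setting with SECs, we show that the integrality gap is $p/2+O(1)$ for the MCCs and constant for the three-index formulation. The lower bound survives the addition of all valid inequalities with symmetric coefficients (Propositions 5 and 7).

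## 2 Formulations for Routing Problems with Multiple Depots

Let $G=(V,A)$ be a directed graph whose nodes are partitioned into a set $D$ of $p$ depots and a set $C$ of clients. The set $A$ consists of the set $A^c$ of all arcs between distinct clients and, for each $d\in D$, the set $A^d$ of all arcs between $d$ and a client, in both directions. Arc $(i,j)$ has cost $c_{ij}$. Circuits are directed and simple, and may have two nodes.

A feasible solution is a set of disjoint circuits that cover $C$ and contain exactly one depot each. As in Bektaş et al. (2017), the F-MDRP requires every depot to be used and the L-MDRP does not. For the F-MDRP we assume $|C|\ge p$.

We write $x(S_1,S_2)$ for the sum of $x$ over the arcs from $S_1$ to $S_2$, and put $x(S)=x(S,S)$ and $y(D')=\sum_{d\in D'}y_d$. The assignment relaxation is

$$x(d,C)=x(C,d)=y_d\qquad\forall d\in D, \tag{1}$$

$$x(i,V)=x(V,i)=1\qquad\forall i\in C, \tag{2}$$

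$$x\ge0,\qquad 0\le y\le1,\qquad\text{with } y=1\text{ in the F-MDRP}. \tag{3}$$

### 2.1 Eliminating infeasible circuits

The SECs and the MCCs are, respectively,

$$x(S)\le|S|-1\qquad\forall S\subseteq C,\ S\ne\emptyset, \tag{4}$$

$$x(C\setminus S,D')+x(C\setminus S,S)+x(D',S)\ge y(D')\qquad\forall D'\subseteq D,\ \forall S\subseteq C. \tag{5}$$

The $k$-MCCs are those with $|D'|=k$. Put $b^{D'}(T)=x(D',T)-x(T,D')$ for $T\subseteq C$. By (1), inequality (5) for $S=C\setminus T$ is equivalent to

$$x(T,C\setminus T)\ge b^{D'}(T). \tag{6}$$

The linear relaxation of the stronger three-index system, denoted by (S3I), has for each depot a vector $z^d\ge0$ that vanishes outside $A^c\cup A^d$. Its constraints are

$$z^d(d,C)=z^d(C,d)=y_d\qquad\forall d\in D, \tag{7}$$

$$z^d(i,V)=z^d(V,i)\qquad\forall d\in D,\ \forall i\in C, \tag{8}$$

$$\sum_{d\in D}z^d_{ij}\le x_{ij}\qquad\forall (i,j)\in A. \tag{9}$$

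### 2.2 Connections between the MCCs and the 3-index formulation

#### 2.2.1 A hierarchy of relaxations

Consider a partition of $D$ into blocks, some of which may be empty. Call $x$ *compatible* with the partition if it is a nonnegative combination of incidence vectors of circuits, none of which contains depots from two different blocks.

Let $Q_r$ be the set of points satisfying (1)–(3) that are compatible with every partition into at most $r$ blocks. Then $Q_1\supseteq Q_2\supseteq\dots\supseteq Q_p$. Since every nonnegative circulation decomposes into circuits, $Q_1$ is the assignment relaxation.

**Lemma 1.** *Let $(x,y)$ satisfy (1)–(3), and let $D_1,\dots,D_s$ be a partition of $D$. The following are equivalent.*

- *a) The vector $x$ is compatible with the partition.*
- *b) There are flows $f^1,\dots,f^s\ge0$ on $A^c$ such that $f^g$ has net outflow $b^{D_g}(i)$ at every client $i$, and $\sum_g f^g\le x$ on $A^c$.*
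- *c) There are such flows with $\sum_g f^g=x$ on $A^c$.*

*Proof.* Given a), let $f^g$ be the weighted sum of the circuits that meet $D_g$, restricted to $A^c$. These circuits carry all of $x$ on the arcs incident to $D_g$ and use no other depot arcs, which gives b).

By (2), the restriction of $x$ to $A^c$ has net outflow $b^D(i)$ at $i$. Given b), the difference $x-\sum_g f^g$ is therefore a nonnegative circulation on $A^c$. Adding it to $f^1$ gives c).

Given c), extend $f^g$ by the values of $x$ on the arcs incident to $D_g$. The resulting circulations sum to $x$, and decomposing each into circuits gives a). $\square$

For vectors $\pi^d\in\mathbb R^C$, $d\in D$, consider the *potential inequality*

$$\sum_{(i,j)\in A^c}\max_{d\in D}\,(\pi^d_j-\pi^d_i)\,x_{ij}\ \ge\ \sum_{d\in D}\sum_{i\in C}\pi^d_i\,(x_{id}-x_{di}). \tag{10}$$

**Proposition 1.** *Let $(x,y)$ satisfy (1)–(3).*

- *i) The point lies in $Q_p$ if and only if it extends to a solution of (S3I). This remains true if (9) is written as an equality.*
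- *ii) The point lies in $Q_r$ if and only if it satisfies (10) whenever the family $(\pi^d)_{d\in D}$ contains at most $r$ distinct vectors.*
- *iii) The vector $x$ is compatible with the partition $D',D\setminus D'$ if and only if all MCCs for $D'$ hold. Hence $Q_2$ is described by (1)–(3) and (5).*

*Proof.* i) Constraints (1), (7) and (9) force $z^d=x$ on $A^d$. What remains of (S3I) is condition b) of Lemma 1 for the partition into singletons, or condition c) if (9) is an equality. Compatibility with this partition implies compatibility with all others.

ii) Fix a partition. By Farkas' lemma, the system in c) is solvable if and only if

$$\sum_{(i,j)\in A^c}\ell_{ij}x_{ij}+\sum_g\sum_{i\in C}\pi^g_i\,b^{D_g}(i)\ge0$$

for all $\ell$ and $\pi$ with $\ell_{ij}\ge\pi^g_j-\pi^g_i$ for every $g$ and $(i,j)$. As $x\ge0$, it suffices to take the smallest such $\ell$. This gives (10) with $\pi^d=\pi^g$ for $d\in D_g$.

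iii) By (1), $b^{D'}(C)=0$. By the max-flow/min-cut theorem, a flow $f^1$ on $A^c$ with $0\le f^1\le x$ and net outflows $b^{D'}(i)$ exists if and only if (6) holds for all $T$. If it exists, then $f^2=x-f^1$ has net outflows $b^{D\setminus D'}(i)$ on $A^c$. Now apply Lemma 1. $\square$

Part i) confirms the conjecture on the linking equalities. The ingredients of Proposition 1 are classical. Inequalities (10) specialize those of Iri (1971) and Onaga & Kakusho (1971). Routing the second commodity on the leftover capacity is the argument of Nash-Williams for Eulerian two-commodity problems (see Korte & Vygen 2018, Chapter 19).

#### 2.2.2 When the MCCs describe the projection

The open question of Bektaş et al. (2017) now asks whether $Q_2=Q_p$. The counterexample below embeds the directed triangle, a standard obstruction to the cut condition (see Poremba & Shepherd 2025).

**Proposition 2.** *For the F-MDRP, $Q_2=Q_p$ if and only if $p\le2$ or $|C|=p$. For the L-MDRP, $Q_2=Q_p$ if and only if $p\le2$ or $|C|\le2$. In all other cases, some point of $Q_2\setminus Q_p$ satisfies the SECs.*

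*Proof.* For $p\le2$, equality follows from the definition of $Q_r$. For the other two cases of equality, let $(x,y)\in Q_2$.

In the F-MDRP with $|C|=p$ we have $x(C)=|C|-p=0$. By (6), $b^d(i)\le0$ for all $d$ and $i$. Since $b^d(C)=0$, it follows that $x_{di}=x_{id}$. Thus $x$ is a combination of two-node circuits and lies in $Q_p$.

In the L-MDRP the case $|C|=1$ is immediate. If $C=\{i,j\}$, put $f^d_{ij}=\max\{0,b^d(i)\}$ and $f^d_{ji}=\max\{0,b^d(j)\}$. These flows have the required net outflows. Inequality (6) with $T=\{i\}$ and $D'=\{d:b^d(i)>0\}$ gives $\sum_df^d_{ij}\le x_{ij}$, and likewise for $(j,i)$. Lemma 1 applies.

In the remaining cases, choose depots $1,2,3$ and clients $u_1,u_2,u_3$, with indices modulo $3$. Let $t=1/3$ for the F-MDRP and $t=1/2$ for the L-MDRP. For $k=1,2,3$, set

$$x_{u_ku_{k+1}}=x_{k\,u_{k+1}}=x_{u_k\,k}=t,\qquad x_{k\,u_{k+2}}=x_{u_{k+2}\,k}=1-2t.$$

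In the F-MDRP, each further depot forms a two-node circuit of weight $1$ with a client of its own. In the L-MDRP, further depots are unused. Any remaining clients form a path with arc values $1$. Each of the depots $1,2,3$ sends $1/3$ to the first client of this path and receives $1/3$ from the last. All other arcs have value $0$.

The path is nonempty in the F-MDRP because $|C|>p$, so (1)–(3) hold in both variants. The SECs hold because $t\le1$, $3t\le2$, and the other client arcs form a path disjoint from the triangle.

Fix $k\in\{1,2,3\}$ and take the following circuits:

- $(k,u_{k+1},u_{k+2},u_k,k)$ with weight $t$;
- $(k,u_{k+2},k)$ with weight $1-2t$;
- the circuit through $k$ and the path, if there is one, with weight $1/3$.

Their sum is at most $x$, and what remains is a circulation that avoids $k$. A partition into two blocks either keeps $1,2,3$ together or separates some $k$ from the other two. All other depots lie in separate components of the support. Hence $(x,y)\in Q_2$.

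Finally, let $\pi^k$ take the values $0,1,2$ on $u_{k+1},u_{k+2},u_k$, and let all other potentials be zero. Inequality (10) then reads $3t\ge6t$, which is false. $\square$

Without the assignment constraints, the inclusion is strict already for two depots. Let $y=(1,1)$, and let $x$ be $1$ on the arcs of the walks $(1,i_1,i_2,1)$, $(2,i_1,i_2,2)$, $(1,i_3,2)$ and $(2,i_4,1)$, and $0$ elsewhere. The first two walks give the 1-MCCs and the last two give the 2-MCCs. However, (S3I) would need two units on the arc $(i_1,i_2)$.

#### 2.2.3 Separation of the MCCs

We next show that the MCCs cannot be separated in polynomial time unless P = NP. Reducing maximum cut to a cut condition is a known idea (cf. Matula & Shahrokhi 1990). Here the resulting point must also satisfy the routing constraints.

**Proposition 3.** *When $p$ is part of the input, deciding whether a rational point violates an MCC is NP-complete. This holds even if $y=1$ and the point satisfies (1)–(4) and all 1-MCCs.*

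*Proof.* Membership in NP is clear. Deciding whether a simple graph $H=(N,E)$ with $n=|N|\ge2$ has a cut with at least $\kappa\ge1$ edges is NP-complete (Garey et al. 1976).

Let $B$ consist of $N$ and a copy $u'$ of each $u\in N$. Give the unordered pairs of $B$ weights $q$, equal to $n^2$ on the pairs $\{u,u'\}$, to $1$ on $E$, and to $0$ elsewhere. Let $q(T)$ be the weight of the pairs split by $T\subseteq B$, and put $\gamma=(n^3+\kappa-\frac12)/n^2>n$. We claim that $H$ has the required cut if and only if some $T\subseteq B$ satisfies

$$q(T)>\gamma\,|T|\,(2n-|T|). \tag{11}$$

Both sides are unchanged by complementing $T$, so assume $1\le|T|\le n$. If $|T|<n$, then

$$q(T)\le|T|(n^2+n-1)<\gamma|T|(n+1),$$

and (11) fails. If $|T|=n$, the right-hand side of (11) is $n^3+\kappa-\frac12$. When some pair $\{u,u'\}$ is not split, $q(T)\le n^2(n-1)+|E|<n^3$. When all these pairs are split, $q(T)$ is $n^3$ plus the size of the cut of $H$ defined by $T\cap N$, and $T\cap N$ can be any subset of $N$. This proves the claim.

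Put $\varepsilon=1/(2n(2n-1)\gamma)<1/(6n^2)$. Take the elements of $B$ as clients, with $x_{uv}=\varepsilon\gamma$ for all distinct $u,v\in B$, so that $x(B)=1$. For every ordered pair $(u,v)$ with $q_{uv}>0$, create a depot $d$ with $x_{du}=x_{vd}=\varepsilon q_{uv}$. This gives $p=2(n+|E|)$ depots. Add isolated clients until $|C|=p+1$.

At this stage every node has equal inflow and outflow, both less than $1$. Since $x(C)=1$ and $|C|=p+1$, the depots and the clients have the same total shortfall from $1$. Choose a nonnegative matrix $(h_{di})$ with these shortfalls as its row and column sums, and add $h_{di}$ to both $x_{di}$ and $x_{id}$. Now (1)–(3) hold with $y=1$, and $b$ is unchanged. The SECs follow from $x(C)=1$.

For $T\subseteq C$ with $t=|T\cap B|$, we have

$$x(T,C\setminus T)=\varepsilon\gamma\,t(2n-t),\qquad \max_{D'\subseteq D}b^{D'}(T)=\varepsilon\,q(T\cap B).$$

Hence an MCC is violated exactly when (11) has a solution. The 1-MCCs hold because $b^d(T)=0$ for $t\in\{0,2n\}$, and $b^d(T)\le\varepsilon n^2\le\varepsilon\gamma(2n-1)$ otherwise. $\square$

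By contrast, the larger family (10) can be separated in polynomial time by solving the linear system in Lemma 1 c) for the partition into singletons.

### 2.3 Coefficients of the projection

One might hope to complete the MCCs by other inequalities with small coefficients. The next result rules this out. For general networks, directed two-commodity flow is as hard as linear programming (Itai 1978), and bounded lengths do not suffice in its feasibility criterion (Debgupta et al. 2026). We give an exponential bound that holds in the presence of (1)–(4), however the assignment equations are used to rewrite the inequalities.

**Proposition 4.** *Let $p\ge3$, $m\ge2$ and $|C|=3m+p+1$. For either variant, let $P$ be $Q_p$ or its intersection with the SECs. Every finite linear system with integer coefficients that describes $P$ in the $(x,y)$ space has a coefficient of absolute value at least $2^{m-1}$.*

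*Proof.* Fix $y=1$, and fix a two-node circuit for all but three depots. Substituting these values turns a description of $P$ into one for the F-MDRP with three depots and $3m+4$ clients, and keeps the remaining coefficients. It therefore suffices to treat that case.

*A potential inequality.* Identify the clients with the following points of the plane:

$$O=(0,0),\qquad X_k=(2^k,0),\qquad Z_k=(2^k,2^k),\qquad W_k=(2^{k+1},2^k)\qquad(0\le k\le m).$$

Let $\pi^1$ and $\pi^2$ be the two coordinates, and let $\pi^3=0$. Call a client arc $(i,j)$ *$d$-tight* if $d$ attains the maximum in its coefficient in (10). For each $d$ this relation is transitive.

Telescoping along each route shows that a feasible solution satisfies (10) with equality exactly when, for every $d$, all client arcs on the route of $d$ are $d$-tight. In particular, (10) is strict for a solution containing the route $(3,O,X_0,3)$.

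Each row of the following table omits one depot and splits $C$ into two sequences. Every consecutive pair is tight for the depot of its column.

| Depot 1 | Depot 2 | Depot 3 |
|---|---|---|
| omitted | $X_m,\dots,X_0,O$ | $W_m,Z_m,\dots,W_0,Z_0$ |
| $O,X_0,\dots,X_m$ | omitted | $W_m,Z_m,\dots,W_0,Z_0$ |
| $O,X_0,W_0,\dots,X_m,W_m$ | $Z_0,\dots,Z_m$ | omitted |

Give the omitted depot $d$ any route $(d,i,d)$, or any route $(d,i,j,d)$ with $(i,j)$ $d$-tight, and delete these clients from the two sequences. The sequences stay nonempty, since each has at least three clients, and they stay tight by transitivity.

Let $(x^*,z^*)$ be the average of all feasible solutions obtained in this way. Then (10) is tight at $x^*$, and $z^{*d}$ is positive exactly on $A^d$ and the $d$-tight arcs. Every SEC with $|S|\ge2$ is strict at $x^*$, because it is strict for a solution containing a route $(d,i,d)$ with $i\in S$.

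*Inequalities tight at $x^*$.* The point $x^*$ lies on a proper face of $P$. The given system therefore contains an inequality $ax\ge a_0$ that is tight at $x^*$ but not on all of $P$.

Consider the vectors $z$ that vanish outside the support of $z^*$ and satisfy (7), (8) and $\sum_dz^d(i,V)=1$ for $i\in C$. For all such $z$ near $z^*$, the point $\sum_dz^d$ lies in $P$. The linear function $a\sum_dz^d$ thus has a local minimum at $z^*$ on this affine space, so it is constant there. Consequently it is a linear combination of the defining equations. That is, there are multipliers $\alpha,\beta,\beta',\sigma$ with

$$a_{di}=\beta_d+\sigma^d_i,\qquad a_{id}=\alpha_i+\beta'_d-\sigma^d_i,\qquad a_{ij}=\alpha_i+\sigma^d_j-\sigma^d_i\ \text{ for $d$-tight }(i,j). \tag{12}$$

By adjusting $\beta$ and $\beta'$, we may assume that $\sigma^d_O=0$ for all $d$.

*Determining the multipliers.* Let $d\ne e$, and suppose that $\pi^d-\pi^e$ has the same value at two clients $i$ and $j$. As there is only one other depot, one of the arcs $(i,j)$ and $(j,i)$ is both $d$-tight and $e$-tight. By (12), $\sigma^d-\sigma^e$ also has the same value at $i$ and $j$. Hence the map

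$$\varphi(i)=(\sigma^1_i-\sigma^3_i,\ \sigma^2_i-\sigma^3_i)$$

fixes $O$ and preserves equality of first coordinates, of second coordinates, and of coordinate differences. We obtain in turn:

- $\varphi(X_k)=(\theta_k,0)$ for some $\theta_k$, by comparing $X_k$ with $O$;
- $\varphi(Z_k)=(\theta_k,\theta_k)$, by comparing $Z_k$ with $X_k$ and $O$;
- $\varphi(W_k)=(2\theta_k,\theta_k)$, by comparing $W_k$ with $Z_k$ and $X_k$;
- $\theta_{k+1}=2\theta_k$, by comparing $X_{k+1}$ with $W_k$.

Thus $\varphi(i)=\theta_0(\pi^1_i,\pi^2_i)$ for every client $i$.

If $\theta_0=0$, then $\sigma^1=\sigma^2=\sigma^3$, and (12) makes $ax$ a combination of the left-hand sides of (1) and (2). It would then be constant on $P$. Hence $\theta_0\ne0$. By (12),

$$a_{1i}-a_{3i}-a_{1O}+a_{3O}=\theta_0\pi^1_i\qquad\forall i\in C.$$

Taking $i=X_0$ shows that $\theta_0$ is an integer. Taking $i=W_m$ shows that one of four coefficients has absolute value at least $2^{m+1}/4$. $\square$

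## 3 Worst-Case Results

This section compares the bounds given by the relaxations for the F-MDRP, with $p\ge2$ and $1\le r\le p$. Costs are *metric* if they extend to a nonnegative function on all ordered pairs of nodes that satisfies the triangle inequality. Symmetry is not assumed.

Let $v_r$ be the minimum of $cx$ over $Q_r$, let $v_r^+$ be the minimum when the SECs are added, and let OPT be the integer optimum. By Proposition 1, $r=2$ corresponds to the MCCs and $r=p$ to the three-index formulation.

### 3.1 Instances

Call an inequality *symmetric* if $x_{uv}$ and $x_{vu}$ always have the same coefficient. The SECs (4) are symmetric. So is every inequality taken from an undirected model, including those of Benavent & Martínez-Sykora (2013).

**Proposition 5.** *There is a metric F-MDRP instance with $p$ depots, $rp$ clients and costs in $\{0,1\}$ for which $v_p=v_p^+=\mathrm{OPT}=p$, while $Q_r$ contains a point of cost $r$ that satisfies every symmetric inequality valid for the F-MDRP.*

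*Proof.* Let $D=\{1,\dots,p\}$, and split the clients into layers $L_1,\dots,L_p$ of size $r$, with $L_{p+1}=L_1$. Order the nodes as

$$L_1,\ 1,\ L_2,\ 2,\ \dots,\ L_p,\ p,$$

with an arbitrary order inside each layer. Forward pairs cost $0$ and backward pairs cost $1$. These costs are metric.

Every circuit costs at least $1$. A point of $Q_p$ decomposes into circuits with at most one depot each, and those containing a depot have total weight $p$. Hence $v_p\ge p$. Letting depot $d$ visit $L_d$ in increasing order gives a feasible solution of cost $p$.

For $d\in D$, $i\in L_d$ and $j\in L_{d+1}$, set

$$x_{id}=x_{dj}=\frac1r,\qquad x_{ij}=\frac{r-1}{r^2},$$

and let all other values be $0$. This point satisfies (1)–(3). The backward arcs in its support are those entering $L_1$, so $cx=r$.

To see that it lies in $Q_r$, take a partition $D_1,\dots,D_r$, adding empty blocks if necessary. For each $g$, form a random circuit as follows. Choose one client from every layer, uniformly and independently, and visit these clients in cyclic order. Insert depot $d$ between $L_d$ and $L_{d+1}$ exactly when $d\in D_g$. Each depot is visited by one of the $r$ circuits and bypassed by the other $r-1$. The expected incidence vectors therefore sum to $x$, which proves compatibility.

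For the last assertion, it suffices to find a convex combination $\bar x$ of feasible solutions with $\bar x_{uv}+\bar x_{vu}=x_{uv}+x_{vu}$ for every arc $(u,v)$.

Let the route of each depot $d$ have $r$ client positions, which alternate between $L_d$ and $L_{d+1}$. With probability $1/2$, the route of every $d$ starts in $L_d$. Otherwise, the route of every $d$ starts in $L_{d+1}$. In both cases each layer has $\lceil r/2\rceil+\lfloor r/2\rfloor=r$ positions. Fill them with the clients of the layer uniformly at random, independently between layers. The result is always a feasible solution.

Ignoring directions, the route of $d$ has $r-1$ edges between $L_d$ and $L_{d+1}$, spread uniformly over the $r^2$ pairs. In expectation it also has one edge between $d$ and each of these two layers, spread uniformly over the $r$ clients. The expected solution is thus the required $\bar x$. $\square$

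### 3.2 Comparing the linear programming bounds

For a point $x$ and a depot $d$, define

$$R_d=\sum_{i\in C}(c_{di}+c_{id})\,x_{di},\qquad R(x)=\sum_{d\in D}R_d.$$

The quantity $R_d$ is the cost of keeping depot $d$ in use by return trips to its successors in $x$.

**Lemma 2.** *Let the costs be metric, let $x$ satisfy (1)–(3), and number the depots so that $R_1\ge\dots\ge R_p$. If $x$ is compatible with the partition $\{1\},\dots,\{r-1\},\{r,\dots,p\}$, then*

$$\sum_{d>r}R_d\le\frac{p-r}{r}\,cx\qquad\text{and}\qquad R(x)\le\frac pr\,cx.$$

*Proof.* Take a decomposition that shows compatibility. By the triangle inequality, a circuit using the arc $(d,i)$ costs at least $c_{di}+c_{id}$. The circuits through $d$ therefore have weighted cost at least $R_d$.

No circuit contains two of the depots $1,\dots,r$, and costs are nonnegative. Hence $R_1+\dots+R_r\le cx$. It follows that $R_d\le cx/r$ for every $d>r$, and both bounds follow. $\square$

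**Proposition 6.** *Every metric F-MDRP instance satisfies*

$$v_p\le\frac pr\,v_r,$$

*and the factor $p/r$ is best possible for all $p$ and $r$. For $r=2$, both statements remain true if $v_2$ is replaced by the bound from (1)–(3) and the 1-MCCs alone.*

*Proof.* Let $x$ attain $v_r$. Number the depots and decompose $x$ as in Lemma 2.

In each circuit with several depots, keep the depot of smallest index. Every other depot $e$ of the circuit satisfies $e>r$. Remove $e$ and its successor $i$, which is a client, by shortcutting. Then create the circuit $(e,i,e)$ with the same weight.

The shortened circuit still contains the kept depot and its successor, and it costs no more than before. Every node of the old circuit lies on exactly one new circuit, so (1)–(3) are preserved. No circuit now has two depots, so the new point lies in $Q_p$.

The total weight created on $(e,i,e)$ is at most $x_{ei}$. By Lemma 2, the new point costs at most

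$$cx+\sum_{e>r}R_e\le\frac pr\,cx.$$

For $r=2$ the only partition used is $\{1\},D\setminus\{1\}$, so the 1-MCCs suffice by Proposition 1 iii). Proposition 5 shows that the factor is attained. $\square$

The $k$-MCCs with $k\ge2$ thus leave the worst-case ratio unchanged. This is consistent with the small improvements they gave in the experiments of Bektaş et al. (2017).

The triangle inequality is needed for any finite ratio when $r<p$. Every circuit in the support of the point in Proposition 5 passes through $L_1$, which has only $r$ clients. No point of $Q_p$ therefore fits in this support. With cost $0$ on the support and $1$ elsewhere, we obtain $v_r^+=0<v_p$.

### 3.3 Comparing the integrality gaps

We now add the SECs and compare with the integer optimum. We use the following consequence of Theorem 3.2 in the preprint of Christalla & Traub (2026), which holds with any constant above $12+2\sqrt2$ in place of $15$. None of the preceding results depends on it.

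> Let $(V,A)$ be a digraph with nonnegative costs $c$, and let $D\subseteq V$. Let $x\ge0$ be a circulation with $x(U,V\setminus U)+x(V\setminus U,U)\ge2$ for every nonempty $U\subseteq V\setminus D$. Then there is an Eulerian multiset $F$ of arcs, of cost at most $15\,cx$, such that every component of $(V,F)$ contains a node of $D$.

**Proposition 7.** *Every metric F-MDRP instance satisfies*

$$\mathrm{OPT}\le\Big(\frac pr+15\Big)v_r^+.$$

*For $r=2$, the 1-MCCs suffice in place of all MCCs. Conversely, the integrality gap at level $r$ over metric instances with $p$ depots is at least $p/r$, even after all valid symmetric inequalities are added.*

*Proof.* The lower bound is Proposition 5. For the upper bound, we show that every $x$ satisfying (1)–(4) with $y=1$ obeys

$$\mathrm{OPT}\le15\,cx+R(x). \tag{13}$$

The result then follows from Lemma 2.

The values $x_{di}$ form a fractional matching between $D$ and $C$ that covers $D$. By the integrality of the bipartite matching polytope, there is an injection $\mu:D\to C$ with

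$$\sum_{d\in D}\big(c_{d\mu(d)}+c_{\mu(d)d}\big)\le R(x).$$

By (1), (2) and (4), the cited result applies to $x$ and gives a multiset $F$. Traverse each component of $F$ by an Euler tour that starts at one of its depots. Shortcut all other depots, all repeated visits, and all clients in $\mu(D)$. Every depot now has a route, possibly empty. These routes visit each client outside $\mu(D)$ once and cost at most $15\,cx$ in total.

Insert $\mu(d)$ as the first client on the route of $d$. By the triangle inequality, this adds at most $c_{d\mu(d)}+c_{\mu(d)d}$. The result is feasible for the F-MDRP and proves (13). $\square$

The proof also identifies a single constraint that removes the dependence on $p$. For metric costs, Lemma 2 with $r=p$ shows that the inequality

$$\sum_{(i,j)\in A}c_{ij}x_{ij}\ \ge\ \sum_{d\in D}\sum_{i\in C}(c_{di}+c_{id})\,x_{di} \tag{14}$$

is valid. By (13), the relaxation consisting of (1)–(4) and (14) has integrality gap at most $16$ for the metric F-MDRP. With all the MCCs in place of (14), the gap is at least $p/2$.

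## 4 Conclusions

Together with the assignment constraints, the multi-cut constraints capture the three-index formulation for two depots. From three depots on they do so only in the degenerate cases of Proposition 2, and no family with bounded integer coefficients completes the description for all numbers of clients.

For metric instances in which every depot must be used, the loss grows linearly with the number of depots. Without SECs, the worst-case ratio between the two bounds is exactly $p/2$. With SECs, Propositions 5 and 7 place both this ratio and the integrality gap of the MCC formulation between $p/2$ and $p/2+15$. We have not determined the additive term. Our results concern worst cases, and the effect of inequalities (10) and (14) within a branch-and-cut algorithm remains to be tested.
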